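# Density ratio model for right-censored and length-biased data: minimax rates under polynomial tails

Claude

*Autonomous unpublished manuscript*

## Abstract

McVittie and Zhang (2025) use a density ratio model (DRM) to analyze a right-censored sample jointly with a length-biased right-censored sample. In their simulations, the joint estimator usually has a smaller Kolmogorov–Smirnov (KS) error than either single-sample estimator. We determine how large such an advantage can be under polynomial tails. We assume the logarithmic basis, comparable sample sizes, and a failure time density on $[1,\infty)$ with a polynomial envelope. Censoring in the first sample is bounded or has a polynomial tail, and follow-up in the second has a known law with finite mean.

We find the minimax KS rate for the reference distribution, including logarithmic factors. Two samples that separately allow only cube-root rates can together allow the root-$n$ rate, but the gain in the exponent never exceeds $1/6$. Outside an explicit region, no estimator is uniformly root-$n$ consistent. The lower bounds hold even when the tilt and censoring laws are known. They are attained by an explicit estimator that is tuned to the class but does not know the tilt.

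## 1. Introduction

A survival study may recruit incident cases, followed from onset, together with prevalent cases, whose onset preceded recruitment. The first group gives right-censored (RC) data. If onsets are stationary, the second gives length-biased right-censored (LBRC) data. For RC data, Gill (1983) studied the Kaplan–Meier estimator on the whole line, and Chen and Lo (1997) characterized its uniform rates of convergence, which can be slower than root-$n$. For LBRC data, Asgharian and Wolfson (2005) obtained root-$n$ limits for the nonparametric maximum likelihood estimator under bounded support and conditions on the censoring. Wolfson et al. (2019) demonstrated the benefit of pooling the two types of cohort when they share one distribution.

McVittie and Zhang (2025) allow the two distributions to differ by an exponential tilt, as in the DRM of Anderson (1979). Their Theorem 2.1 states consistency of the maximum empirical likelihood estimator, without a rate, and their simulations compare estimators by KS distance. This leaves open which rate can be added to that theorem, and whether pooling can improve the order of the error.

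The closest work on the second question concerns regression. Hall and Yatchew (2007) showed that data on derivatives can improve nonparametric rates. Xiang, Zhou and Yang (2026) announce minimax rates for two Gaussian regression samples related by a known operator. For the integration operator, they find regions where the joint rate beats both single-sample rates and involves the geometric mean of the sample sizes. The same balance between levels and increments appears below. Here, however, the samples have comparable sizes, the link has an unknown parameter, and the density need not be smooth. The imbalance arises within the tail, where censoring, tilting and length bias thin the data by different powers of time.

This paper answers both questions for polynomial tail classes. Section 2 gives the assumptions and the minimax rates, and shows what is lost without stationarity. Section 3 determines exactly when the combined data have a better rate exponent than either sample. Section 4 treats windowed sampling, and Section 5 discusses limitations. The minimax results are proved in the Supplementary Materials.

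## 2. Methodology

Let $F_0$ be the reference distribution, with density $f_0$ and survival function $S_0$. We use the basis $h(t)=\log t$, the main choice of McVittie and Zhang, so that the tilted density is proportional to $t^\theta f_0(t)$.

The RC sample consists of $n_{\rm RC}$ independent copies of $X=\min(T,C)$ and $\delta=1(T\le C)$. Here $T\sim F_0$ is independent of $C$, and $S_C(t)=P(C\ge t)$.

For the LBRC sample, put
$$\nu(\mathrm dt)=c\,t^\theta f_0(t)\,\mathrm dt,\qquad c^{-1}=\int t^{1+\theta}\,\mathrm dF_0(t).$$
The truncation and failure times $(A,T')$ have law $1(0<u<t)\,\mathrm du\,\nu(\mathrm dt)$, and the follow-up time $C'\ge0$ is independent of them. We observe $n_{\rm LBRC}$ independent copies of $A$, $X'=\min(T',A+C')$ and $\delta'=1(T'\le A+C')$. Then $A$ has density $g(u)=\nu(u,\infty)$, and
$$P(X'\in \mathrm dt,\ \delta'=1)=W(t)\,\nu(\mathrm dt),\qquad W(t)=E\min(C',t).$$
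The law of $C'$ is fixed and known, with mean $w<\infty$. The case $w=0$ is a survey without follow-up. The samples are independent, $n=n_{\rm RC}+n_{\rm LBRC}$, and $n_{\rm RC}/n\to\beta\in(0,1)$.

Fix $a>0$, $\kappa\ge0$ with $a+\kappa>1$, and $\gamma\in(0,\infty]$. Fix $L$ sufficiently large in terms of $a$ and $\kappa$. The model class is defined by three conditions.

- **(A1)** $f_0=0$ on $(0,1)$, $f_0(t)\le Lt^{-a-1}$ for $t\ge1$, and $f_0\ge1/L$ on $[1,2]$.
- **(A2)** $-\kappa\le\theta\le L$ and $\int t^{1+\theta}\,\mathrm dF_0(t)\le L$.
- **(A3)** If $\gamma<\infty$, then $L^{-1}t^{-\gamma}\le S_C(t)\le Lt^{-\gamma}$ for $t\ge1$. If $\gamma=\infty$, then $S_C(2)\ge1/L$ and $S_C(L)=0$.

Write $KS(\hat F,F_0)=\sup_t|\hat F(t)-F_0(t)|$. We call $r_n$ a *lower rate* if, for some $c_0>0$ and all large $n$,
$$\inf_{\hat F}\ \sup P\{KS(\hat F,F_0)\ge c_0r_n\}\ge1/4,$$
where the supremum is over the class. It is the *minimax rate* if, in addition, some estimator has error $O_P(r_n)$ uniformly over the class.

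The rates depend on $a$ and on
$$q=\kappa-1,\qquad \eta_1=\begin{cases}\kappa,&w>0,\\ \infty,&w=0,\end{cases}\qquad \eta=\min(\gamma,\eta_1).$$
For a Pareto reference distribution of index $a$ and $\theta=-\kappa$, the interval $[t,2t)$ contains about $nt^{-a-\eta}$ observed failures and $nt^{-a-q}$ truncation times. Table 1 defines the rate $r_n(\eta,q)$.

**Table 1.** The rate $r_n(\eta,q)$. When $\eta=\infty$, the exponent in R5 is $1/3$.

| Case | Conditions | $r_n(\eta,q)$ |
|---|---|---|
| R1 | $\eta\le q,\ \ \eta<a$ | $n^{-1/2}$ |
| R2 | $\eta\le q,\ \ \eta=a$ | $(\log\log n/n)^{1/2}$ |
| R3 | $\eta\le q,\ \ \eta>a$ | $n^{-a/(a+\eta)}$ |
| R4 | $\eta>q,\ \ \eta+q<2a$ | $n^{-1/2}$ |
| R5 | $\eta>q,\ \ q\le2a\le\eta+q$ | $(\log n/n)^{(2a+\eta-q)/(2a+3\eta-q)}$ |
| R6 | $\eta>q,\ \ q>2a$ | $n^{-a/(a+q)}$ |

### 2.1 Single-Sample Rates

The LBRC sample alone cannot separate $F_0$ from $\theta$, so our benchmark for that sample is given the true tilt.

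**Proposition 2.1.** *Assume (A1)–(A3).*

*(i) With only the RC sample and $\gamma<\infty$, the minimax rate is $r_n(\gamma,\infty)$, and the Kaplan–Meier estimator attains it.*

*(ii) With only the LBRC sample and $\theta$ known, the minimax rate is $r_n(\eta_1,q)$.*

If $\gamma=\infty$, the RC sample does not identify $F_0$. The upper bounds in (i) are of the kind studied by Chen and Lo (1997); we prove them because we need uniformity over the class. The rate $(\log n/n)^{1/3}$, which occurs in (ii) when $w=0$, is familiar from monotone density estimation (Durot, Kulikov and Lopuhaä, 2012).

### 2.2 Two-Sample Rates

Observed failures are informative about increments of $F_0$ over short intervals. Truncation times are informative about averages of $F_0$ over long intervals. Our estimator therefore divides the time axis into cells. It estimates the average of $F_0$ on each cell from the truncation times, and the deviations from that average from the failures. When $\gamma<\eta_1$, these two tasks fall to different samples.

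To see heuristically where the threshold in Table 1 comes from, divide $[t,2t)$ into $N$ cells. The two errors have orders
$$(Nt^{q-a}/n)^{1/2}\qquad\text{and}\qquad\{t^{\eta-a}/(Nn)\}^{1/2}.$$
When $\eta>q$, they balance at $n^{-1/2}t^{(\eta+q-2a)/4}$. This decreases in $t$ exactly when $\eta+q<2a$.

**Theorem 2.2.** *Assume (A1)–(A3), let both samples be observed, and put $r_n=r_n(\eta,q)$.*

*(i) The sequence $r_n$ is a lower rate. This remains true if $\theta=-\kappa$ is known and $S_C$ is any known survival function satisfying (A3).*

*(ii) There is an estimator, depending only on the data, on $(a,\kappa,\gamma,L)$ and on the law of $C'$, whose KS error is $O_P(r_n)$ uniformly over the class. Hence $r_n$ is the minimax rate.*

*(iii) Suppose $\eta<\infty$ and R3, R5 or R6 holds, and fix $S_C$. There is $c_0>0$ with the following property. For every sequence of estimators $\hat F_n$, some single $F_0$, not depending on $n$, satisfies (A1)–(A2) with $\theta=-\kappa$ and*
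$$\limsup_{n\to\infty}P\{KS(\hat F_n,F_0)\ge c_0r_n\}\ge1/4 .$$

Part (iii) applies in particular to the empirical likelihood estimator. In those cases, consistency cannot be strengthened to root-$n$ consistency on the whole line, even one distribution at a time.

The use of truncation times rests on stationarity. Under general left truncation, the law of $(A,T')$ is proportional to $v(u)1(0<u<t)\,\mathrm du\,\nu(\mathrm dt)$, where $v$ is the onset intensity.

**Theorem 2.3.** *Assume (A1)–(A3), and let $v$ be unknown with $\sup|v-1|\le d$, for any fixed $d>0$. If $a<\eta<\infty$, then $n^{-a/(a+\eta)}$ is a lower rate. In particular, if $a<\gamma<\infty$ and $\gamma\le\eta_1$, the Kaplan–Meier estimator from the RC sample alone attains the minimax rate.*

### 2.3 $K>2$ Sample Rates

**Proposition 2.4.** *Assume (A1) and (A3). Let the RC sample be accompanied by a fixed number $K-1$ of independent LBRC samples, with all sample sizes of order $n$. Suppose the $k$th LBRC sample has its own unknown tilt satisfying (A2) with $\kappa_k\ge0$ and $a+\kappa_k>1$, and a known follow-up law of mean $w_k<\infty$. Then the minimax rate is $r_n(\eta,q)$ with*
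$$q=\min_k\kappa_k-1,\qquad \eta=\min\big(\{\gamma\}\cup\{\kappa_k:w_k>0\}\big).$$

Thus the RC sample and at most two LBRC samples suffice for the optimal rate.

## 3. Individual and Combined Data Comparisons

The exponent of a rate is $\lim(-\log r_n)/\log n$. Let $\rho_{\rm RC}$, $\rho_{\rm LBRC}$ and $\rho$ be the exponents in Proposition 2.1(i), Proposition 2.1(ii) and Theorem 2.2. Set $\rho_{\rm RC}=0$ when $\gamma=\infty$.

**Corollary 3.1.** *Under (A1)–(A3), $\rho>\max(\rho_{\rm RC},\rho_{\rm LBRC})$ if and only if*
$$\max(a,q)<\gamma<\eta_1\qquad\text{and}\qquad q<2a<\eta_1+q. \tag{1}$$
*In all cases $\rho-\max(\rho_{\rm RC},\rho_{\rm LBRC})\le1/6$. Over the choices of $(a,\kappa,\gamma)$, this bound is attained when $w=0$ and approached when $w>0$.*

*Proof.* Table 1 shows that there is no gain when (1) fails:

- If $\gamma\ge\eta_1$, then $\rho=\rho_{\rm LBRC}$. If $\gamma\le q$, then $\rho=\rho_{\rm RC}$.
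- If $\gamma\le a$ or $\eta_1+q\le2a$, one sample already has exponent $1/2$.
- If $\gamma>q\ge2a$, then $\rho=\rho_{\rm LBRC}=a/(a+q)$.

Now assume (1). The function $\zeta(x)=(2a+x-q)/(2a+3x-q)$ decreases strictly on $[0,\infty]$ to $1/3$. We have
$$\rho=\min\{1/2,\zeta(\gamma)\},\qquad \rho_{\rm LBRC}=\zeta(\eta_1)\in[1/3,1/2),\qquad \rho_{\rm RC}=\frac a{a+\gamma}<\frac12 .$$
The inequality $\zeta(\gamma)>a/(a+\gamma)$ is equivalent to $\gamma(\gamma-q)>0$. Hence the gain is positive and at most $1/6$.

The first row of Table 2 attains $1/6$. For $w>0$, take $\kappa=1$ and $\gamma=2a<1$. Then $\rho=1/2$, $\rho_{\rm RC}=1/3$, and $\rho_{\rm LBRC}=(2a+1)/(2a+3)\to1/3$ as $a\to0$. ∎

**Table 2.** Minimax KS rates in four classes.

| $(a,\kappa,\gamma)$ | Follow-up | RC only | LBRC only, $\theta$ known | Both, $\theta$ unknown |
|---|---|---|---|---|
| $(2,\ 0,\ 4)$ | $w=0$ | $n^{-1/3}$ | $(\log n/n)^{1/3}$ | $n^{-1/2}$ |
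| $(2,\ 11/4,\ 11/5)$ | $w>0$ | $n^{-10/21}$ | $(\log n/n)^{10/21}$ | $n^{-1/2}$ |
| $(1/4,\ 1,\ 3/4)$ | $w>0$ | $n^{-1/4}$ | $(\log n/n)^{3/7}$ | $(\log n/n)^{5/11}$ |
| $(1,\ 4,\ 7/2)$ | $w>0$ | $n^{-2/9}$ | $n^{-1/4}$ | $n^{-1/4}$ |

By Theorem 2.3, allowing any fixed departure from stationarity reduces the last column to the RC-only column in all four rows.

## 4. Application to Windowed Sampling

In the hospital study of McVittie and Zhang, observation ends when a sampling window closes. Such a design has bounded RC censoring and a known, constant LBRC follow-up time. Thus $\gamma=\infty$, $w>0$ and $\eta=\kappa$. Under (A1)–(A3), the minimax rate is
$$r_n=\begin{cases}n^{-1/2},&\kappa<a+\frac12,\\[2pt](\log n/n)^{(2a+1)/(2a+2\kappa+1)},&a+\frac12\le\kappa\le2a+1,\\[2pt] n^{-a/(a+\kappa-1)},&\kappa>2a+1.\end{cases}$$
The DRM therefore extrapolates $F_0$ beyond the window at the root-$n$ rate exactly when $\kappa<a+1/2$. For every $\kappa>a$, Theorem 2.3 shows that an unknown truncation distribution costs a power of $n$.

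The reported interval for the tilt in the hospital data is $(0.040,0.720)$. This suggests $\kappa=0$, which is in the root-$n$ case whenever $a>1$. Those durations are recorded in whole days, so (A1) describes them only as an idealization.

## 5. Discussion

For the classes considered, Theorem 2.2 gives the best uniform rate available to any DRM estimator, and Corollary 3.1 gives the largest gain in exponent from combining the samples. Not knowing the tilt costs nothing in the rate, whereas not knowing the onset intensity can cost the entire gain.

When $\eta<\infty$, the slow rates come from the tail. A bounded density with bounded support, or one with an exponentially decaying envelope, satisfies the upper bound in (A1) for every $a$. It then falls in a root-$n$ case, provided the other assumptions hold.

Our estimator is tuned to the class and uses the follow-up law. We have not shown that the empirical likelihood estimator attains the rates in Table 1, although the lower bounds apply to it. That question, adaptation to $(a,\kappa,\gamma)$, and other basis functions are left open.

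---

# Supplementary Materials

Constants in $\lesssim$ and $\asymp$ may depend on $a,\kappa,\gamma,L,\beta$ and the law of $C'$. All $O_P$ statements are uniform over the class, $n$ is large, and $r=r_n$. In case R5 with $\eta<\infty$, put
$$\tau=(n/\log n)^{2/(2a+3\eta-q)}.$$
Direct calculation gives
$$r=\tau^{-(2a+\eta-q)/2},\qquad \frac{nr^2}{\log n}=\tau^{(\eta+q-2a)/2},\qquad \frac{nr^3}{\log n}=\tau^{q-2a}. \tag{S1}$$

## Proof of Theorem 2.2(i)

**Perturbations.** Take $\theta=-\kappa$ and $f_*(u)=au^{-a-1}$ on $[1,\infty)$. The corresponding truncation density satisfies $g_*(u)\asymp u^{-a-\kappa}$ for $u\ge1$.

For $t\ge1$, divide $[t,2t)$ into $N$ equal cells and put $p=t^{-a}/N$. For a cell $I$, choose $\chi_I$ vanishing off $I$, constant on each quarter of $I$, with $\max|\chi_I|=1$ and
$$\int u^z\chi_I(u)f_*(u)\,\mathrm du=0\qquad\text{for } z=0,\ -\kappa,\ 1-\kappa. \tag{S2}$$
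This is possible because there are three homogeneous linear equations in four unknowns.

For $0<\varepsilon\le1/2$, let $f_I=f_*(1+\varepsilon\chi_I)$. By (S2), this is a probability density with the same constant $c$ as $f_*$. It satisfies (A1)–(A2) because $L$ is large. Off $I$, we have $F_I=F_*$ and $g_I=g_*$. On $I$,
$$\sup_I|F_I-F_*|\asymp\varepsilon p,\qquad \sup_I|g_I-g_*|\lesssim\varepsilon p\,t^{-\kappa}.$$
The lower estimate follows by integrating over a quarter on which $|\chi_I|=1$. Alternatives on disjoint cells are therefore at KS distance $\gtrsim\varepsilon p$.

**Divergences.** For one RC observation, the uncensored and censored parts of the law are $f_0(x)S_C(x)\,\mathrm dx$ and $S_0(x)P(C\in\mathrm dx)$. The $\chi^2$ divergence from the base law is thus
$$\lesssim\varepsilon^2pS_C(t)+(\varepsilon p)^2t^aS_C(t)\lesssim\varepsilon^2pS_C(t).$$

For one LBRC observation, the likelihood ratio is $(f_I/f_*)(X')$ if $\delta'=1$, and $(g_I/g_*)(X')$ if $\delta'=0$. Under the base law, a censored $X'$ has subdensity $g_*(x)P(C'\le x)\le g_*(x)$. The divergence is therefore
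$$\lesssim\varepsilon^2wp\,t^{-\kappa}+\frac tN(\varepsilon p\,t^{-\kappa})^2t^{a+\kappa}=\varepsilon^2p\,(wt^{-\kappa}+t^{-q}N^{-2}).$$

Kullback–Leibler divergence is additive and bounded by $\chi^2$ divergence. For the full data,
$$\mathrm{KL}(P_I,P_*)\lesssim n\varepsilon^2p\,\{S_C(t)+wt^{-\kappa}+t^{-q}N^{-2}\}. \tag{S3}$$
The sum $S_C(t)+wt^{-\kappa}$ is $\lesssim t^{-\eta}$ if $\eta<\infty$. If $\eta=\infty$, it vanishes for $t\ge L$.

**Choice of alternatives.** We use the following form of Fano's inequality. If $\ell\ge4$ laws all have KL divergence at most $\frac14\log\ell$ from a common law, then every rule for identifying the true one has average error probability at least
$$1-\frac{\frac14\log\ell+\log2}{\log\ell}\ge\frac14 .$$
Take one alternative for each cell described in the table, where $\varepsilon_0$ is a small constant.

| Case | $t$ | $N$ | $\varepsilon$ | Order of the bound (S3) |
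|---|---|---|---|---|
| R1, R4 | $1$ | $4$ | $\varepsilon_0n^{-1/2}$ | $\varepsilon_0^2$ |
| R2 | every $2^j$ with $1\le 2^{ja}\le n^{1/4}$ | $1$ | $\varepsilon_0rt^a$ | $\varepsilon_0^2\log\log n$ |
| R3, R6 | $n^{1/(a+\min(\eta,q))}$ | $4$ | $\varepsilon_0$ | $\varepsilon_0^2$ |
| R5, $\eta<\infty$ | $\tau$ | $\lceil\tau^{(\eta-q)/2}\rceil$ | $\varepsilon_0$ | $\varepsilon_0^2\log n$ |
| R5, $\eta=\infty$ | $L$ | $\lceil(n/\log n)^{1/3}\rceil$ | $\varepsilon_0$ | $\varepsilon_0^2\log n$ |

In each row, $\varepsilon p\asymp\varepsilon_0r$, and the last column is $\lesssim\varepsilon_0^2\log\ell$, where $\ell$ is the number of alternatives. Fano's inequality applies once $\varepsilon_0$ is small. An estimate whose error is less than half the separation identifies the alternative, which proves the claim. ∎

## Proof of Theorem 2.2(iii)

We use the standard randomization argument for individual lower bounds (Györfi et al., 2002, Chapter 3). In the stated cases, $\varepsilon=\varepsilon_0$ and $t\to\infty$. Choose large $n_1<n_2<\cdots$ whose intervals $[t,2t)$ are disjoint. Independently for each $k$, draw a cell $I_k$ uniformly from the $k$th interval, and put
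$$f_0=f_*\Big(1+\varepsilon_0\sum_k\chi_{I_k}\Big).$$
By (S2) and dominated convergence, every realization belongs to the class.

Condition on all cells except $I_k$. The other perturbations do not change $c$, and they do not change $f_0$, $S_0$ or $g$ on the $k$th interval. Hence (S3) holds relative to the law with the $k$th perturbation removed.

By Fano's inequality, $P\{KS(\hat F_{n_k},F_0)\ge c_0r_{n_k}\}$ has mean at least $1/4$ over the random choice of $f_0$. By the reverse Fatou lemma, so does its upper limit in $k$. Some realization therefore has upper limit at least $1/4$. ∎

## Proof of Theorem 2.3

Take $N=4$ and pair $f_I$ with the onset intensity $v_I=g_*/g_I$. Since $\int v_Ig_I=1$, no further normalization is needed. We have $|g_I-g_*|\le\varepsilon g_*$ and $|g_I'-g_*'|\le\varepsilon|g_*'|$. Consequently $v_I$ is absolutely continuous, equals one off $I$, and satisfies
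$$|v_I-1|\le2\varepsilon,\qquad |v_I'|\lesssim\varepsilon/t.$$

Relative to the stationary base law, the likelihood ratio of a censored LBRC observation is $v_I(A)/v_I(X')$. For an uncensored observation, this is multiplied by $v_I(X')\{1+\varepsilon\chi_I(X')\}$, which equals one unless $X'\in I$. The squared difference between the likelihood ratio and one is therefore
$$\lesssim\varepsilon^2\Big\{\frac{|[A,X']\cap I|}{t}+1(\delta'=1,\ X'\in I)\Big\}.$$

Under the base law, $P(A\le u\le X')=g_*(u)W(u)$. Taking expectations bounds the LBRC $\chi^2$ divergence by a constant times $\varepsilon^2wt^{-a-\kappa}$. Including the RC sample gives $\mathrm{KL}\lesssim n\varepsilon^2t^{-a-\eta}$.

Now take $t=n^{1/(a+\eta)}$ and a small constant $\varepsilon\le d/2$, and apply Fano's inequality. The last assertion of the theorem follows from Proposition 2.1(i), since the law of the RC sample does not involve $v$. ∎

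## Two Maximal Inequalities

The following bounds are consequences of standard tools. Write $\operatorname{osc}_I D=\sup_{u,u'\in I}|D(u)-D(u')|$.

**Lemma S1.** *Let $(\xi_i,U_i)$, $i\le m$, be i.i.d. with $|\xi_i|\le B$ and $E\xi_i^2\le V$. For $\lambda\ge1$, with probability at least $1-4e^{-\lambda}$,*
$$\sup_u\Big|\frac1m\sum_i\xi_i1(U_i\le u)-E\,\xi_11(U_1\le u)\Big|\lesssim\sqrt{\lambda V/m}+\lambda B/m .$$

*Proof.* Let $\Delta$ be $m$ times the supremum, and let $\sigma_i$ be independent random signs. Apply symmetrization, and then Lévy's inequality conditionally on the data ordered by $U_i$ (van der Vaart and Wellner, 1996, Lemma 2.3.1 and Proposition A.1.2). This gives $Ee^{z\Delta}\le4E\exp(2z\sum_i\sigma_i\xi_i)$ for $z>0$. Bernstein's bound on the right side and Markov's inequality finish the proof. ∎

**Lemma S2.** *Let $\hat S$ be the Kaplan–Meier estimator from $m$ RC observations, held constant after the largest observation $X_{(m)}$, and let $D=S_0-\hat S$. For each $b>1$, there are an event $E_b$ with $P(E_b^c)\le1/b+be^{1-b}$ and a constant $C_b$ with the following property.*

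*Let $I=[s,t]$ with $S_C(t)>0$, let $\lambda\ge1$, and put $y=\lambda/\{mS_C(t)\}$. Each of the bounds*
$$\operatorname{osc}_ID\le C_b\{\sqrt{yF_0(I)}+y\},\qquad \sup_I|D|\le C_b\{\sqrt{yS_0(s)}+y\}$$
*holds on $E_b$ outside an event of probability at most $5e^{-\lambda}$.*

*Proof.* Let $Y(u)$ be the number at risk. Let $E_b$ be the event that, for all $u\le X_{(m)}$,
$$\hat S(u)\le bS_0(u)\qquad\text{and}\qquad Y(u)\ge mS_0(u)S_C(u)/b .$$
These two conditions fail with probabilities at most $1/b$ and $be^{1-b}$, respectively (Gill, 1983, Lemmas 2.6 and 2.7).

Let $M$ be the failure counting process minus its compensator $\int Y\,\mathrm dF_0/S_0$. Define the predictable process $H(u)=\hat S(u-)/Y(u)$ when
$$Y(u)>0,\qquad \hat S(u-)\le bS_0(u),\qquad Y(u)\ge mS_0(u)S_C(u)/b,$$
and $H(u)=0$ otherwise. On $[0,t]$, the martingale $Q=\int H\,\mathrm dM$ satisfies
$$|\Delta Q|\le\frac{b^2}{mS_C(t)},\qquad \mathrm d\langle Q\rangle\le\frac{b^3\,\mathrm dF_0}{mS_C(t)} .$$
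On $E_b$, the product-limit identity (Gill, 1983) reads
$$D(u)=S_0(u)\int_0^u\frac{\mathrm dQ}{S_0},\qquad u\le X_{(m)} .$$

Suppose $S_0(s)>0$, and put $Z=\int_0^s\mathrm dQ/S_0$ and $Q^*=\sup_I|Q-Q(s)|$. The function $S_0(u)/S_0(\cdot)$ increases to one on $[s,u]$. Integration by parts therefore gives, on $E_b$ and for $s\le u\le\min(t,X_{(m)})$,
$$|D(u)-D(s)|\le F_0(I)|Z|+2Q^*,\qquad |D(u)|\le S_0(s)|Z|+2Q^* .$$

Let $\pi$ be either $F_0(I)$ or $S_0(s)$, so that $F_0(I)\le\pi\le S_0(s)$. Consider the martingales $\pi\int_0^{\cdot}\mathrm dQ/S_0$ on $[0,s]$ and $Q-Q(s)$ on $I$. Both have jumps at most $b^2y/\lambda$. Since $\int_0^s\mathrm dF_0/S_0^2\le1/S_0(s)$, both have predictable variation at most $b^3\pi y/\lambda$.

A martingale starting at zero, with jumps bounded by $B$ and predictable variation bounded by $V$, has absolute supremum above $z$ with probability at most $2\exp[-z^2/\{2(V+Bz)\}]$ (van de Geer, 1995, Lemma 2.1). Hence, outside an event of probability $4e^{-\lambda}$, both $\pi|Z|$ and $Q^*$ are at most a constant depending on $b$ times $\sqrt{y\pi}+y$.

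It remains to treat $u\ge X_{(m)}$, which also covers the case $S_0(s)=0$. We may assume $y<1$. Choose $u_y$ with $S_0(u_y)=y$. Then
$$P\{X_{(m)}<\min(t,u_y)\}\le\{1-yS_C(t)\}^m\le e^{-\lambda}.$$
Outside this event, either $X_{(m)}\ge t$ or $S_0(X_{(m)})\le y$. In the latter case, $|D(u)|\le by$ on $E_b$ for all $u\ge X_{(m)}$. ∎

## Proof of Theorem 2.2(ii)

Put $t_j=2^j$, and let $J$ be the least integer with $t_J\ge r^{-1/a}$. Then
$$J\lesssim\log n,\qquad S_0(t_J)\lesssim r,\qquad rt_j^a<1\ \text{ for } j<J.$$
We call $[t_j,t_{j+1})$ block $j$, for $0\le j<J$. Define
$$\lambda_j=\begin{cases}j+1&\text{in R1 and R4},\\ \log\log n&\text{in R2},\\ \log n&\text{in R5},\\ J-j&\text{in R3 and R6}.\end{cases}$$

### Cases R1–R3

Here $\eta=\gamma$, because $\eta_1>q$. We use the Kaplan–Meier estimator. In each case $\lambda_jt_j^{\gamma-a}\lesssim nr^2$; in R3 this follows from $nr^2\asymp t_J^{\gamma-a}$.

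Apply the second bound of Lemma S2 to the closure of each block, with $\lambda=x\lambda_j$ and $x\ge1$. On $E_b$, outside an event of probability $5\sum_je^{-x\lambda_j}$, the error on every block is
$$\lesssim C_bx\big\{(\lambda_jt_j^{\gamma-a}/n)^{1/2}+\lambda_jt_j^\gamma/n\big\}\lesssim C_bx(r+r^2t_j^a)\lesssim C_bxr .$$
Beyond $t_J$, monotonicity bounds the error by $|D(t_J)|+S_0(t_J)$. Taking $b$ and $x$ large proves that the error is $O_P(r)$.

### Cases R4–R6

Split each sample into two halves. Step 1 uses the first halves, and Steps 3 and 4 use the second halves.

Conditions (A1)–(A2) give $c\asymp1$ and
$$g(u)\lesssim u^{\theta-a},\qquad u\ge1. \tag{S4}$$
If $\theta-a<-1$, (S4) follows by integrating the envelope. Otherwise it follows from $g(u)\le1/u$, which holds for every nonincreasing probability density on $(0,\infty)$.

**Step 1: the tilt.** Let $\psi_1$ and $\psi_2$ be the symmetric tent functions of height one on $[1,4/3]$ and $[5/3,2]$. Put $\Psi_k(\vartheta)=\int\psi_k(u)u^\vartheta\,\mathrm dF_0(u)$. Integration by parts gives $E\psi_k'(A)=c\Psi_k(\theta)$.

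Let $\hat\nu_k$ be the sample mean of $\psi_k'(A_i)$, and let $\hat\Psi_k$ be the Kaplan–Meier plug-in estimate of $\Psi_k$. Define
$$\hat\theta\in\arg\min_{\vartheta\in[-\kappa,L]}\Big|\frac{\hat\nu_2}{\hat\nu_1}-\frac{\hat\Psi_2(\vartheta)}{\hat\Psi_1(\vartheta)}\Big|,\qquad \hat c=\frac{\hat\nu_1}{\hat\Psi_1(\hat\theta)} .$$
If a denominator is not positive, set $(\hat\theta,\hat c)=(0,1)$.

The errors of $\hat\nu_k$ are $O_P(n^{-1/2})$. By Lemma S2 on $[1,2]$ and integration by parts, so are those of $\hat\Psi_k$, uniformly in $\vartheta\in[-\kappa,L]$. Moreover, $\Psi_k\asymp1$ on this interval, and the derivative of $\log(\Psi_2/\Psi_1)$ is at least $\log(5/3)-\log(4/3)>0$. It follows that
$$|\hat\theta-\theta|+|\hat c-c|=O_P(n^{-1/2}).$$

From now on we condition on the first halves. We assume $|\hat\theta-\theta|\le1/\log n$ and $|\hat c/c-1|\le1/2$, which hold with probability tending to one. Put
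$$\omega(u)=u^{-\hat\theta}/\hat c,\qquad F^\sharp(t)=\int_1^t\omega\,\mathrm d\nu .$$
Since $\log t_J\lesssim\log n$, we have $\omega(u)\asymp u^{-\theta}$ and $|\omega'(u)|\lesssim u^{-\theta-1}$ on $[1,t_J]$. Also,
$$\sup_{1\le t\le t_J}|F^\sharp(t)-F_0(t)|\lesssim(|\hat\theta-\theta|+|\hat c-c|)\int(1+\log u)\,\mathrm dF_0(u)=O_P(n^{-1/2}). \tag{S5}$$

**Step 2: the cells.** Divide block $j$ into $N_j$ equal cells, where
$$N_j=\lceil nr^2t_j^{a-q}/\lambda_j\rceil,\qquad p_j=\frac{t_j^{-a}}{N_j}\le\frac{\lambda_jt_j^{q-2a}}{nr^2} .$$
Each cell $I$ of block $j$ has $F_0(I)\le Lp_j$. Call block $j$ *corrected* if the case is R4 or R5 and $p_j>r$. We claim that
$$nr^2t_j^{a-q}\gtrsim\lambda_j\quad\text{for all } j<J, \tag{S6}$$
$$\lambda_jt_j^\eta p_j\lesssim nr^2\ \text{ on corrected blocks},\qquad p_j\lesssim r\ \text{ on the others}. \tag{S7}$$

*R4.* Here $nr^2=1$ and $q<a$, which gives (S6). Also $\lambda_jt_j^\eta p_j\le(j+1)^2t_j^{\eta+q-2a}\lesssim1$.

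*R5 with $\eta<\infty$.* The quantity $nr^2t^{a-q}/\log n$ is monotone in $t$, and is at least one at $t=1$ by (S1). It is at least one at $t=r^{-1/a}$ if
$$\frac{2a+\eta-q}{2a+3\eta-q}\le\frac a{a+q}.$$
This is equivalent to $(\eta-q)(q-2a)\le0$, so (S6) holds. By (S1), $p_j\le r(t_j/\tau)^{q-2a}$, so a corrected block has $t_j<\tau$. On such a block,
$$\frac{\lambda_jt_j^\eta p_j}{nr^2}\le(t_j/\tau)^{\eta+q-2a}\le1 .$$

*R5 with $\eta=\infty$.* Here $nr^3=\log n$. Thus $nr^2t_j^{a-q}/\lambda_j=t_j^{a-q}/r\ge t_j^{2a-q}\ge1$, and $p_j\le rt_j^{q-2a}\le r$. No block is corrected.

*R6.* Here $nr^2\asymp t_J^{q-a}$. Thus $nr^2t_j^{a-q}\asymp2^{(q-a)\lambda_j}\gtrsim\lambda_j$, and $p_j\lesssim r\lambda_j2^{-(q-2a)\lambda_j}\lesssim r$.

This proves the claim. In every case $\log N_j\lesssim\lambda_j$, and hence
$$\lim_{x\to\infty}\ \limsup_{n\to\infty}\ \sum_{j<J}N_je^{-x\lambda_j}=0. \tag{S8}$$

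**Step 3: cell averages from the truncation times.** For a cell $I$, let $\varphi_I$ equal one to the left of $I$, equal zero to its right, and be linear on $I$. The average of $F^\sharp$ over $I$ is $\int\varphi_I\omega\,\mathrm d\nu$. Let $\hat\mu_I$ be the sample mean of
$$\omega(1)1(A_i\le1)+(\varphi_I\omega)'(A_i)1(A_i>1).$$
Since $P(A\le1)=g(1)$, integration by parts shows that $\hat\mu_I$ is unbiased for that average.

Let $I$ lie in block $j$, and split the summand according to the location of $A_i$. The contributions from $[0,1]$ and from blocks $l<j$ do not depend on $I$. The first is bounded. By (S4), the contribution from block $l$ has second moment
$$\lesssim t_l^{-2\theta-2}\,t_l^{\theta-a+1}\le t_l^{q-a}.$$
Simultaneously for all $I$, these contributions therefore cause an error of
$$O_P\Big(n^{-1/2}\sum_{l<J}t_l^{(q-a)/2}\Big)=O_P(r).$$
The last step is immediate if $q<a$. If $q=a$, the case is R5 with exponent below $1/2$, which absorbs the factor $J$. If $q>a$, the sum has the order of its last term, and (S6) applies.

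The contribution from block $j$ is $\varphi_I\omega'-\omega1_I/|I|$, restricted to that block. It is $\lesssim N_jt_j^q$ in absolute value. By (S4), its second moment is $\lesssim N_jt_j^{q-a}$. Bernstein's inequality and (S6) show that, outside an event of probability $2e^{-x\lambda_j}$, its error is
$$\lesssim x\big\{(\lambda_jN_jt_j^{q-a}/n)^{1/2}+\lambda_jN_jt_j^q/n\big\}\lesssim x(r+r^2t_j^a)\lesssim xr .$$
A union bound, (S8) and (S5) now give
$$\max_I\Big|\hat\mu_I-\frac1{|I|}\int_IF_0(u)\,\mathrm du\Big|=O_P(r). \tag{S9}$$

**Step 4: variation within cells from the failures.** This step is needed only if $\eta<\infty$. If $\eta=\gamma$, let $\check F$ be the Kaplan–Meier estimator of $F_0$. Otherwise $\eta=\kappa$ and $w>0$, and we let $\check F(t)$ be the sample mean of
$$\delta_i'\,\frac{\omega(X_i')}{W(X_i')}\,1(X_i'\le t).$$
This has expectation $F^\sharp(t)$. Since $W(1)>0$, the weights on a cell $I$ of block $j$ are $\lesssim t_j^\kappa$. Their second moment on $I$ is $\int_I(\omega^2/W)\,\mathrm d\nu\lesssim t_j^\kappa p_j$.

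Take $\lambda=x\lambda_j$. In the first case, apply Lemma S2 to $\check F-F_0$, working on $E_b$ and allowing constants to depend on $b$. In the second, apply Lemma S1 to the increments of $\check F-F^\sharp$ on $I$. Outside an event of probability $5e^{-x\lambda_j}$, the oscillation on a cell of a corrected block is
$$\lesssim x\big\{(\lambda_jt_j^\eta p_j/n)^{1/2}+\lambda_jt_j^\eta/n\big\}\lesssim x(r+r^2/p_j)\lesssim xr ,$$
by (S7) and $p_j>r$. A union bound, (S8) and (S5) give
$$\max_{I\text{ in a corrected block}}\operatorname{osc}_I(\check F-F_0)=O_P(r). \tag{S10}$$

**Step 5: the estimator.** Set $\tilde F=0$ below $1$ and $\tilde F=1$ on $[t_J,\infty)$. For $t$ in a cell $I$, set
$$\tilde F(t)=\begin{cases}\hat\mu_I+\check F(t)-|I|^{-1}\int_I\check F(u)\,\mathrm du,&\text{if the block is corrected},\\ \hat\mu_I,&\text{otherwise}.\end{cases}$$
On corrected blocks, the error is at most the sum of the left sides of (S9) and (S10). On the other blocks, it is at most the left side of (S9) plus $F_0(I)\lesssim r$. Beyond $t_J$, it is at most $S_0(t_J)\lesssim r$.

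Hence $KS(\tilde F,F_0)=O_P(r)$. Taking the running maximum and truncating to $[0,1]$ yields a distribution function without increasing the error. ∎

## Proofs of Propositions 2.1 and 2.4

For the lower bounds in Proposition 2.1, keep only the terms of (S3) belonging to the observed sample. Then use the same table of alternatives, with $(\eta,q)$ replaced by $(\gamma,\infty)$ or $(\eta_1,q)$. The upper bound in (i) is the argument given for R1–R3.

For the upper bound in (ii), omit Step 1 and take $\omega(u)=u^{-\theta}$ and $\eta=\eta_1$, using the weighted LBRC estimator in Step 4. Now $F^\sharp=cF_0$. Before truncation to $[0,1]$, Steps 2–5 estimate $cF_0$ on $[1,t_J)$ with error $O_P(r)$. Since $S_0(t_{J-1})\lesssim r$, the value of this estimate at $t_{J-1}$ is $c+O_P(r)$. Dividing the estimate on $[1,t_J)$ by that value proves (ii).

For the lower bound in Proposition 2.4, impose (S2) for $z=0$, and for $z=-\kappa_k$ and $z=1-\kappa_k$ for every $k$. These $2K-1$ equations have a nonzero solution that is constant on each of $2K$ equal parts of $I$. Summing the divergences over the samples gives the bound used in Theorem 2.2(i), with the stated $\eta$ and $q$.

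For the upper bound, cases R1–R3 again have $\eta=\gamma$. In R4–R6, perform Step 1 for each LBRC sample. Use a sample attaining $q$ in Step 3 and a sample attaining $\eta$ in Step 4. Each LBRC sample has its own $F^\sharp$ satisfying (S5), so (S9) and (S10) hold as before. ∎
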